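\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathsf{E}}

\begin{document}

\title{Whittle Indexability of Playout Bandits that Remember Every Play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Meshram, Gopalan and Manjunath modelled playlist creation as a restless bandit with normal (type A) and viral (type B) arms, and proved that both types are Whittle indexable. Their arms have two states and known parameters, and each play erases the effect of all earlier plays. We remove these three restrictions. We define each type by an exchange inequality between schedules, and prove that both types are indexable for every discount factor. The reward may depend on the entire playout history and on an arbitrary observed context process. A type A arm may also learn the user's taste from noisy ratings. When past plays act through a memory kernel, we obtain closed form expressions for the index. We also prove a converse. If the effects of past plays add up, then a kernel is indexable for all discount factors and popularity trends exactly when it is viral at every lag or, after rescaling time, convex. For arms with full or partial resets that show fatigue at some lag, convexity is necessary and sufficient.
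\keywords{restless multi-armed bandit; Whittle index; recommendation systems; supermodularity; satiation}
\end{abstract}

\section{Introduction}

How much a user enjoys a song depends on when it was played before. Most items become stale with repetition, while a few gain from it. Meshram, Gopalan and Manjunath \cite{MGM} captured the two effects in a restless multi-armed bandit (RMAB) with two hidden states per arm. A play resets a normal, or type A, arm to the state of low interest. It resets a viral, or type B, arm to the state of high interest. Their main theorem says that both types are Whittle indexable for every discount factor $\beta$, and it comes with a formula for the index.

Because of the reset, an item that was played ten times this morning is in the same state as one that was played once, provided the last plays coincide. Further, the popularity of an item cannot drift, and the index places no value on learning. With a long memory, a trend or a posterior distribution, the state is in general no longer one number. The usual proof, which follows a threshold as the subsidy varies, is then unavailable.

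In this paper we order schedules instead of states. This gives indexability without resets and with no restriction on the dimension of the state or on $\beta$. We also show that, for additive memory, the normal and viral types are the only ones for which such a theorem holds.

\subsection{Related Literature}

The index is due to Whittle \cite{Whittle}, and it extends the index of Gittins \cite{Gittins}. Indexability of arms that reset is studied in \cite{LiuZhao,LWZ}. Akbarzadeh and Mahajan \cite{AM22} show that an arm on a countable state space is indexable if a play restarts it from a fixed distribution, and they treat partially observed restarts in \cite{AM24}. These are the closest extensions of \cite{MGM}. They allow any recovery curve, but a play must restart the entire state. The other explicit conditions in \cite[Proposition 2]{AM22} hold for all $\beta$ only if the arm restarts or the two actions have the same transition matrix. Recently, arms with three hidden states that are revealed by a play were treated in \cite{MKK}, under conditions that tie $\beta$ to the transition matrices.

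For one-dimensional states without resets, Ni\~no-Mora \cite{NM20} gives a verification theorem. Dance and Silander \cite{DS} combine it with the combinatorics of balanced words to prove indexability of scalar Kalman filter arms. Two-state arms with noisy feedback are studied in \cite{MMG,NM26}.

Rewards that depend on the time since the last play are considered by Kleinberg and Immorlica \cite{KI}. In the rebounding bandits of Leqi et al.\ \cite{Leqi}, every past play contributes an exponentially decaying satiation. These two papers concern planning and regret. We know of no earlier indexability theorem for general memory kernels.

We borrow several tools. Lemma~\ref{lem:compare} is the comparative statics argument of Topkis \cite{Topkis}. Describing bandit policies through a filtration with several parameters goes back to Mandelbaum \cite{Mandelbaum}. The optimality of evenly spaced sequences for convex undiscounted costs is classical \cite{Hubbard,Hajek,AGH}. Our type A formula uses a discounted form of Hubbard's idea of treating each order of neighbours separately, and the same sequences appear in the index of \cite{DS}.

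\subsection{Contributions}

\begin{enumerate}
\item In Section~\ref{sec:model} we define type A and type B arms with arbitrary memory and observed contexts. The arms of \cite{MGM} are special cases.
\item Our main result, Theorem~\ref{thm:index}, shows that both types are indexable for every $\beta\in(0,1)$. It also gives a max--min formula for the index.
\item Theorem~\ref{thm:closed} gives closed forms that contain the two discounted index formulas of \cite[Section 3]{MGM}. For type A it covers evenly spaced histories under any convex kernel, and all histories under exponential kernels. Proposition~\ref{prop:compute} computes the index of any arm without signals, and does not enumerate states.
\item Theorem~\ref{thm:converse} determines exactly which kernels are indexable under every popularity trend. One case is left open: for purely viral kernels with resets we only have a sufficient condition.
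\item Section~\ref{sec:variants} treats Bayesian learning, and dual speed arms with any number of hidden states when the likes are not observed. We show by an example that the latter result fails if the likes are observed.
\end{enumerate}
All results concern the existence and the value of the index. We make no claim that the index policy is optimal for several arms.

\section{Preliminaries and Model Description}
\label{sec:model}

Indexability is a property of a single arm, so we describe one arm. Steps are indexed by $t=0,1,\dots$, and $0<\beta<1$. A \emph{schedule} is the set $S\subseteq\{0,1,\dots\}$ of steps in which the arm is played. Its counting function is $C_S(t)=|S\cap[0,t]|$. Its elements are $t_1<t_2<\cdots$, with $t_n=\infty$ if $|S|<n$. We use the conventions $\beta^\infty=0$ and $0^0=1$.

All uncertainty is collected in a hidden variable $\omega$. A play in step $t$ earns $R_t(\omega,S\cap[0,t))$, where $|R_t|\le\bar R$, and an idle step earns nothing. The discounted reward and the discounted number of plays are
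\begin{equation}
\begin{aligned}
F(S)&=\sum_{t\in S}\beta^tR_t(\omega,S\cap[0,t)),\\
N(S)&=\sum_{t\in S}\beta^t=(1-\beta)\sum_{t\ge0}\beta^tC_S(t).
\end{aligned}
\label{eq:FN}
\end{equation}

There are two kinds of signals. The \emph{context} $Z_t(\omega)$ is seen at the start of step $t\ge1$, whatever the actions. The \emph{feedback} $Y_n(\omega)$ is seen after the $n$th play. All spaces are standard Borel and all maps are measurable. We assume neither independence nor a Markov property. The one restriction is that $Y_n$ does not depend on the timing of the plays.

A \emph{policy} chooses each action as a function of the earlier actions and the signals seen so far. We identify it with the random schedule that it generates. Randomised policies are mixtures of these and do no better.

\begin{definition}[Types of arms]
\label{def:types}
Consider the inequality
\begin{equation}
F(S\vee S')+F(S\wedge S')\ge F(S)+F(S')\quad\text{for all }\omega,\ S,\ S'.
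\label{eq:super}
\end{equation}
An arm is of \emph{type A} if \eqref{eq:super} holds when $S\vee S'$ and $S\wedge S'$ are the schedules with counting functions $\max\{C_S,C_{S'}\}$ and $\min\{C_S,C_{S'}\}$. It is of \emph{type B} if it has no feedback signals and \eqref{eq:super} holds with $\vee=\cup$ and $\wedge=\cap$.
\end{definition}

For type A, the $n$th plays of $S\vee S'$ and $S\wedge S'$ are at $\min\{t_n,t_n'\}$ and $\max\{t_n,t_n'\}$. Thus \eqref{eq:super} says that advancing one play makes it more attractive to advance the others. For type B it says that adding one play makes it more attractive to add others. From now on, $\vee$ and $\wedge$ denote the operations of the type at hand.

\begin{lemma}
\label{lem:policies}
For either type, if $S$ and $S'$ are policies, then so are $S\vee S'$ and $S\wedge S'$.
\end{lemma}
See Appendix~\ref{app:policies} for the proof.

Our main examples are \emph{kernel arms}. Such an arm has a \emph{past} $H\subseteq\{-1,-2,\dots\}$ of earlier plays. In a given step, the \emph{age} $g_j$ is the time since the $j$th most recent earlier play in $H\cup S$, and $g_j=\infty$ if there is no such play. We identify a past with its ages in step $0$. The $n$th play of $S$, if made in step $t$, earns
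\begin{equation}
B_n(t)-\sum_{j\ge1}\kappa_j(g_j).
\label{eq:kernel}
\end{equation}
The \emph{baseline} $B_n(t)$ is bounded and otherwise arbitrary. The \emph{kernels} satisfy $\kappa_j(k)\to\kappa_j(\infty)=0$ as $k\to\infty$, and $\sum_j|\kappa_j(g_j)|$ is bounded uniformly over all age sequences. Positive values of a kernel represent fatigue, and negative values represent a viral effect. The baseline and the past may depend on $\omega$.

An important family is
\begin{equation}
\kappa_j=\epsilon^{j-1}\kappa,\qquad 0\le\epsilon\le1.
\label{eq:eps}
\end{equation}
Here $\epsilon=0$ is a full reset, $0<\epsilon<1$ is a partial reset (see Section~\ref{sec:dual}), and $\epsilon=1$ is additive memory. A kernel is \emph{convex} if $\kappa(k)+\kappa(k+2)\ge2\kappa(k+1)$ for all $k\ge1$. Since it tends to zero, a convex kernel is nonnegative and nonincreasing.

\begin{lemma}
\label{lem:kernel}
\begin{enumerate}
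\item A kernel arm is of type A if every $\kappa_j$ is convex.
\item Consider a kernel arm of the form \eqref{eq:eps}, with no feedback signals and with $B_n(t)$ not depending on $n$. It is of type B if $-\kappa$ is convex, or if $\epsilon=1$ and $\kappa\le0$.
\end{enumerate}
\end{lemma}
This is proved in Appendix~\ref{app:kernel}.

\begin{remark}
\label{rem:source}
The arms of \cite{MGM} have like probabilities $\rho_0<\rho_1$, a transition probability $p>0$, and a belief $\pi$ that the state is $0$. Their belief updates do not involve the likes, so no signals are needed. They are kernel arms with $\epsilon=0$, as follows.
\begin{itemize}
\item Type A: the baseline is $\rho_1$, the kernel is $\kappa(k)=(\rho_1-\rho_0)(1-p)^{k-1}$, and $H=\{-1\}$ with probability $\pi$.
\item Type B: the baseline is $\rho_0$, the kernel is $\kappa(k)=-(\rho_1-\rho_0)(1-p)^{k-1}$, and $H=\{-1\}$ with probability $1-\pi$.
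\end{itemize}
In both cases $H$ is empty with the remaining probability.
\end{remark}

\section{Towards the Whittle Index}
\label{sec:index}

\subsection{Threshold policy and indexability}

Let each idle step earn a subsidy $\lambda$. A policy $S$ then earns $\lambda/(1-\beta)+J_\lambda(S)$, where
\[
J_\lambda(S)=\E\,[F(S)-\lambda N(S)].
\]
For both types $C_{S\vee S'}+C_{S\wedge S'}=C_S+C_{S'}$. By \eqref{eq:FN} and \eqref{eq:super}, all policies therefore satisfy
\begin{equation}
J_\lambda(S\vee S')+J_\lambda(S\wedge S')\ge J_\lambda(S)+J_\lambda(S').
\label{eq:Jsuper}
\end{equation}
No signal is seen before the first action, so that action is not random. The advantage of playing is
\[
D(\lambda)=\sup_{S\ni0}J_\lambda(S)-\sup_{S\not\ni0}J_\lambda(S),
\]
where the suprema are over policies.

A \emph{state} $x$ consists of the current step $t$, the set $S_0$ of plays made so far, and the current posterior law of $\omega$. From $x$ onwards the system faces a new arm. Its reward $F_x$ is given by $F(S_0\cup(t+S))=F(S_0)+\beta^tF_x(S)$. The map $S\mapsto S_0\cup(t+S)$ commutes with $\vee$ and $\wedge$, and \eqref{eq:super} does not involve the law of $\omega$. Hence the new arm has the same type, and it is enough to prove our results in the initial state. We write $D(x,\lambda)$ for the advantage of playing in state $x$.

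\begin{lemma}
\label{lem:compare}
Let $\Psi$ be a bounded function on policies such that
\[
\Psi(S\vee S')-\Psi(S')\ge c\quad\text{whenever }0\in S,\ 0\notin S'.
\]
Then replacing $J_\lambda$ by $J_\lambda+\Psi$ raises the advantage of playing by at least $c$.
\end{lemma}
The short proof is in Appendix~\ref{app:compare}. The lemma first yields a threshold structure on the partially ordered set of histories.

\begin{theorem}[Threshold policy]
\label{thm:threshold}
Consider two kernel arms with convex kernels that differ only in their pasts $g$ and $g'$, where $g_j\le g_j'$ for all $j$. Then $D(g,\lambda)\le D(g',\lambda)$ for all $\lambda$. In particular, if playing is optimal after $g$, then it is optimal after $g'$.
\end{theorem}
\begin{proof}
The two objectives differ by $\Psi(S)=\E\sum_{n\ge1}\psi_n(t_n)$, where
\[
\psi_n(t)=\beta^t\sum_{i\ge1}\bigl[\kappa_{n-1+i}(t+g_i)-\kappa_{n-1+i}(t+g_i')\bigr],\qquad t\ge n-1.
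\]
By convexity, $\psi_n$ is nonnegative and nonincreasing. The $n$th play of $S\vee S'$ is no later than that of $S'$. Hence Lemma~\ref{lem:compare} applies with $c=0$.
\qed
\end{proof}

\begin{remark}
For either arm in Remark~\ref{rem:source}, lowering the belief from $\pi$ to $\pi'$ adds $\Psi=(\pi-\pi')(\rho_1-\rho_0)(\beta(1-p))^{t_1}$. Lemma~\ref{lem:compare} then applies with $c>0$. So $D$ is strictly decreasing in $\pi$, which gives the single threshold of \cite[Theorem 1]{MGM}.
\end{remark}

\begin{definition}[Indexability and index, \cite{Whittle}]
Let $\mathcal P(\lambda)=\{x:D(x,\lambda)\le0\}$. An arm is \emph{indexable} if $\mathcal P(\lambda)$ grows monotonically from the empty set to the set of all states as $\lambda$ increases. Its \emph{Whittle index} is then $W(x)=\inf\{\lambda:x\in\mathcal P(\lambda)\}$.
\end{definition}

We can now state the main result. Write $S'\preceq S$ if $S\wedge S'=S'$.

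\begin{theorem}[Whittle indexable]
\label{thm:index}
Every arm of type A or type B is indexable, for every $0<\beta<1$. More precisely, in every state $x$,
\begin{equation}
D(x,\lambda)-D(x,\lambda')\ge(1-\beta)(\lambda'-\lambda)\qquad\text{for all }\lambda<\lambda',
\label{eq:slope}
\end{equation}
and $W(x)$ is the unique zero of $D(x,\cdot)$. Moreover,
\begin{equation}
W(x)=\sup_{S\ni0}\ \inf_{S'\preceq S,\ 0\notin S'}\ \frac{\E\,[F_x(S)-F_x(S')]}{\E\,[N(S)-N(S')]},
\label{eq:maxmin}
\end{equation}
where $S$ and $S'$ range over policies that start from $x$.
\end{theorem}
\begin{proof}
We drop $x$ from the notation. Let $0\in S$ and $0\notin S'$. Then $C_{S\vee S'}\ge C_{S'}$, and the difference is $1$ at $t=0$. By \eqref{eq:FN},
\[
N(S\vee S')-N(S')\ge1-\beta .
\]
Since $J_\lambda=J_{\lambda'}+(\lambda'-\lambda)\E N$, Lemma~\ref{lem:compare} gives \eqref{eq:slope}.

The function $D$ is continuous because $0\le N\le1/(1-\beta)$. Also, $|D(0)|\le2\bar R/(1-\beta)$. By \eqref{eq:slope}, $D$ has a unique zero $W$, and
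\begin{equation}
|W|\le2\bar R/(1-\beta)^2.
\label{eq:Wbound}
\end{equation}
Thus $\mathcal P(\lambda)=\{x:W(x)\le\lambda\}$, and the arm is indexable.

Let $W^*$ be the right side of \eqref{eq:maxmin}. Its denominators are at least $1-\beta$. If $\lambda<W$, then some $S\ni0$ has $J_\lambda(S)>J_\lambda(S')$ for all $S'\not\ni0$. Every ratio for this $S$ exceeds $\lambda$, so $W^*\ge\lambda$.

Conversely, if $\lambda<W^*$, then some $S\ni0$ has $J_\lambda(S)\ge J_\lambda(S\wedge S')$ for all $S'\not\ni0$. By \eqref{eq:Jsuper}, $J_\lambda(S\vee S')\ge J_\lambda(S')$ for all such $S'$. Hence $D(\lambda)\ge0$, that is, $\lambda\le W$. Therefore $W=W^*$.
\qed
\end{proof}

By Remark~\ref{rem:source} and Lemma~\ref{lem:kernel}, this contains \cite[Theorem 2]{MGM}.

\subsection{Closed form expressions}

For an age sequence $g$ with finite entries, define
\begin{equation}
w(g)=\rho-\sum_{j\ge1}\Bigl[\kappa_j(g_j+1)+\frac{1-\beta^{g_j+1}}{1-\beta}\bigl(\kappa_j(g_j)-\kappa_j(g_j+1)\bigr)\Bigr].
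\label{eq:w}
\end{equation}
The two \emph{evenly spaced} pasts with real mean gap $a$ are $g_j^+=\lfloor ja\rfloor$, for $a\ge1$, and $g_j^-=\lceil ja\rceil-1$, for $a>1$. They coincide when $a$ is irrational.

\begin{theorem}[Index formulas]
\label{thm:closed}
Consider a kernel arm with no signals and a constant baseline $\rho$.
\begin{enumerate}
\item Let every $\kappa_j$ be convex. Then $W(g^\pm)=w(g^\pm)$. If the past is hidden, and equals $g^+$ with probability $\theta$ and $g^-$ otherwise, then
\[
W=\theta\, w(g^+)+(1-\theta)\,w(g^-).
\]
\item Let the arm be as in Lemma~\ref{lem:kernel}(2), with $\kappa$ nondecreasing. Then for every past $g$, known or hidden,
\[
W=(1-\beta)\sum_{n\ge0}\beta^nr_n,\qquad
r_n=\rho-\sum_{j=1}^n\kappa_j(j)-\E\sum_{i\ge1}\kappa_{n+i}(g_i+n).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we set $\lambda$ to the claimed value and find two optimal schedules, exactly one of which contains $0$. Then $D(\lambda)=0$, and Theorem~\ref{thm:index} gives $W=\lambda$.

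\emph{Part 1.} Let $g$ be $g^+$ or $g^-$. Put $\Delta_j=\kappa_j(g_j)-\kappa_j(g_j+1)\ge0$ and
\[
u_j=\kappa_j(g_j+1)+\frac{\Delta_j}{1-\beta},\qquad v_j=\frac{\beta^{g_j+1}\Delta_j}{1-\beta}.
\]
These sequences are summable, and $w(g)=\rho-\sum_j(u_j-v_j)$. Every integer $m$ satisfies $m\ge(1-\beta^m)/(1-\beta)$, with equality for $m=0,1$. Together with convexity, this gives for all $k\ge1$
\begin{equation}
\kappa_j(k)\ge\kappa_j(g_j+1)+(g_j+1-k)\Delta_j\ge u_j-v_j\beta^{-k},
\label{eq:tangent}
\end{equation}
with equality throughout if $k\in\{g_j,g_j+1\}$.

Number the past plays as $t_{1-i}=-g_i$ for $i\ge1$. By \eqref{eq:tangent},
\[
-\beta^{t_n}\kappa_j(t_n-t_{n-j})\le-u_j\beta^{t_n}+v_j\beta^{t_{n-j}}.
\]
This also holds if $t_n=\infty$, when the left side is read as $0$. Summing over $n,j\ge1$, we obtain
\begin{equation}
J_\lambda(S)\le(w(g)-\lambda)N(S)+\sum_{j\ge1}v_j\sum_{i=1}^j\beta^{-g_i}.
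\label{eq:dual}
\end{equation}
The last term is at most $\sum_j\Delta_j/(1-\beta)^2$, so it is finite. At $\lambda=w(g)$ the bound does not depend on $S$. Hence a schedule is optimal at this subsidy if, at each of its plays, the $j$th age lies in $\{g_j,g_j+1\}$ for every $j$.

For $i\in\mathbb Z$, let
\[
\sigma_i=\lceil ia\rceil\in[ia,ia+1),\qquad \sigma_i'=\lfloor ia\rfloor+1\in(ia,ia+1].
\]
The past $g^+$ is $\{\sigma_i\}_{i<0}$, and the past $g^-$ is $\{\sigma_i'\}_{i<0}$. Take $S=\{\sigma_i\}_{i\ge0}$, which contains $0$, and $S'=\{\sigma_i'\}_{i\ge0}$, which does not.

After $g^+$, every $j$th age along $S$ or $S'$ has the form $\sigma_i-\sigma_{i-j}$, $\sigma_i'-\sigma_{i-j}'$ or $\sigma_i'-\sigma_{i-j}$. It lies in $(ja-1,ja+1]$, and so equals $g_j^+$ or $g_j^++1$. After $g^-$, the third form is replaced by $\sigma_i-\sigma_{i-j}'$. Every $j$th age then lies in $[ja-1,ja+1)$, and so equals $g_j^-$ or $g_j^-+1$.

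Thus the same two schedules are optimal after $g^+$ at $\lambda=w(g^+)$, and after $g^-$ at $\lambda=w(g^-)$. They are then optimal for every convex combination of these two objectives, which proves the statement on hidden pasts.

\emph{Part 2.} If the arm is always played, the ages in step $n$ are
\[
(1,\dots,n,\ g_1+n,\ g_2+n,\dots),
\]
and the expected reward is $r_n$. These vectors are componentwise nonincreasing in $n$, so $r_n$ is nondecreasing. In any schedule, the ages at the $(n+1)$th play are at least these, so that play has expected reward at most $r_n$.

At the claimed $\lambda$, the terms $c_n=\beta^n(r_n-\lambda)$ sum to zero, and no negative term follows a positive one. So all their partial sums are nonpositive. The weights $\beta^{t_{n+1}-n}$ are nonnegative and nonincreasing in $n$. Summation by parts gives
\[
J_\lambda(S)\le\sum_{n\ge0}\beta^{t_{n+1}-n}c_n\le0.
\]
Always playing and never playing both attain $0$.
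\qed
\end{proof}

\begin{remark}
\begin{enumerate}
\item Let $\kappa(k)=c\,\alpha^{k-1}$ in \eqref{eq:eps}, with $c>0$ and $0\le\alpha<1$. The past then enters the objective only through $y=\sum_j\epsilon^{j-1}\alpha^{g_j-1}$, and it does so affinely. As a function of $a$, $y(g^+)$ is nonincreasing and right continuous, with left limit $y(g^-)$. It takes the largest possible value at $a=1$ and tends to $0$. So Part 1 gives the index for \emph{every} past with $y>0$. If $y=0$, then $W=\rho$, since $\{0\}$ and $\emptyset$ are both optimal at $\lambda=\rho$. The case $\epsilon=1$ is the noiseless satiation model of \cite{Leqi}.
\item For the type A arm of Remark~\ref{rem:source}, take $a=K+1$, where $(1-p)^K<\pi\le(1-p)^{K-1}$. Part 1 becomes
\[
W=\rho_1-(\rho_1-\rho_0)\Bigl[\beta^{K+1}(1-p)^K+\frac{1-\beta^{K+1}}{1-\beta}\bigl(1-\beta(1-p)\bigr)\pi\Bigr].
\]
For the type B arm, Part 2 becomes $W=\rho_1-(1-\beta)(\rho_1-\rho_0)\pi$. These are the discounted formulas of \cite{MGM}.
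\item The average reward index in \cite{MGM} is obtained by letting $\beta\to1$. In \eqref{eq:w} this replaces the fraction by $g_j+1$, by monotone convergence. In the preceding item the limiting factor is $K+1$, where \cite{MGM} prints $K$.
\end{enumerate}
\end{remark}

\subsection{Computing the index}

An arm that remembers its last $m$ steps has $2^m$ states. General index algorithms, such as the cubic one in \cite{AM22}, then take time exponential in $m$. This can be avoided. We use the theorem of Schrijver \cite{Schrijver}: a submodular function on a family of sets closed under union and intersection, given by its defining implications, can be minimised with a number of operations and evaluations polynomial in the size of the ground set.

\begin{proposition}
\label{prop:compute}
Consider an arm of either type with no signals and $\bar R\le1$. Its index in a given state can be found to within $\delta\in(0,1)$ using a number of arithmetic operations, and of evaluations of $\E F_x$ on finite schedules, that is polynomial in $1/(1-\beta)$ and $\log(1/\delta)$.
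\end{proposition}
\begin{proof}
By \eqref{eq:Wbound}, $|W|\le\Lambda:=2/(1-\beta)^2$. Let $D_T$ be the advantage of playing when schedules are confined to $[0,T)$. Deleting all later plays shows that
\[
|D(\lambda)-D_T(\lambda)|\le(1+\Lambda)\beta^T/(1-\beta)\qquad\text{for }|\lambda|\le\Lambda.
\]
A polynomially large $T$ makes this less than $(1-\beta)\delta/2$. By \eqref{eq:slope}, $D_T(\lambda)$ then has the sign of $W-\lambda$ whenever $|W-\lambda|\ge\delta/2$. Hence bisection finds $W$ to within $\delta$ with $O(\log(\Lambda/\delta))$ evaluations of $D_T$.

Each evaluation maximises $J_\lambda$ twice, once for each first action. For type B, $-J_\lambda$ is a submodular set function. For type A, encode $S$ by the subset $\{(t,n):n\le C_S(t)\}$ of $\{(t,n):1\le n\le t+1\le T\}$. This turns $\vee$ and $\wedge$ into union and intersection. The codes are exactly the subsets closed under $(t,n)\Rightarrow(t+1,n)$ and $(t,n)\Rightarrow(t-1,n-1)$, within the ground set. Schrijver's theorem applies in both cases.
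\qed
\end{proof}

\section{Necessity of the Two Types}
\label{sec:converse}

We now show that the conditions of Lemma~\ref{lem:kernel} are forced once popularity varies with time. Fix $\epsilon\in[0,1]$ and a kernel with $\|\kappa\|:=\sum_k|\kappa(k)|<\infty$. Consider the arms \eqref{eq:kernel}--\eqref{eq:eps} with no signals, an empty past and a deterministic bounded \emph{trend} $B_n(t)=b(t)$. Call $\kappa$ \emph{always indexable} if this arm is indexable for every $\beta\in(0,1)$ and every trend.

\begin{theorem}[Exact conditions]
\label{thm:converse}
\begin{enumerate}
\item Let $\epsilon=1$. Then $\kappa$ is always indexable if and only if either $\kappa\le0$, or there is an integer $d\ge1$ such that $\kappa$ vanishes off the multiples of $d$ and $k\mapsto\kappa(dk)$ is convex.
\item Let $0\le\epsilon<1$, and suppose that $\kappa(k)>0$ for some $k$. Then $\kappa$ is always indexable if and only if it is convex.
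\end{enumerate}
\end{theorem}

The counterexamples come from undiscounted problems on at most five steps. For a finite schedule, the total loss due to memory is
\[
L(S)=\sum_{s,t\in S,\ s<t}\epsilon^{|S\cap(s,t)|}\kappa(t-s).
\]
Given a finite set $U\ni0$ of steps and $b:U\to\mathbb R$, put $f(S)=\sum_{t\in S}b(t)-L(S)$ for $S\subseteq U$. We call $(U,b)$ a \emph{reversal} if there are $\lambda_1<\lambda_2$ such that every maximiser of $f(S)-\lambda_1|S|$ omits $0$, while every maximiser of $f(S)-\lambda_2|S|$ contains $0$.

\begin{lemma}
\label{lem:reversal}
If a reversal exists, then $\kappa$ is not always indexable.
\end{lemma}

\begin{lemma}
\label{lem:tests}
Suppose that no reversal exists, and let $a,c\ge1$ be integers.
\begin{enumerate}
\item If $\kappa(a)>0$ and $\kappa(a+c)>-\kappa(a)$, then $\kappa(c)\ge\min\{\kappa(a),\kappa(a+c)\}$.
\item If $\epsilon<1$, $\kappa$ vanishes off the multiples of $d$, and $\kappa(d)>\kappa(2d)\ge0$, then $d=1$.
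\item If $\kappa\ge0$ and $\kappa(a+2c)\le\kappa(a)$, then
\[
\kappa(a)+\kappa(a+2c)\ge2\min\{\kappa(c),\kappa(a+c)\}.
\]
\end{enumerate}
\end{lemma}
These two lemmas are proved in Appendices~\ref{app:reversal} and~\ref{app:tests}.

\begin{proof}[of Theorem~\ref{thm:converse}]
Sufficiency follows from Lemma~\ref{lem:kernel} and Theorem~\ref{thm:index}, except when $\epsilon=1$ and $d>1$. In that case the objective is a sum of separate terms, one for each residue class of steps modulo $d$. The advantage of playing equals the advantage within the class of the current step. That class is a type A arm with discount factor $\beta^d$ and kernel $k\mapsto\kappa(dk)$, so Theorem~\ref{thm:index} applies again.

For necessity, let $\kappa$ be always indexable and positive somewhere. By Lemma~\ref{lem:reversal} there is no reversal, so we may use Parts 1--3 of Lemma~\ref{lem:tests}.

\emph{The kernel is nonnegative.} Fix $a$ with $\kappa(a)>0$. For all large $c$ we have $|\kappa(a+c)|<\kappa(a)$, so Part 1 gives $\kappa(c)\ge\kappa(c+a)\ge\kappa(c+2a)\ge\cdots$. This sequence tends to $0$, so $\kappa(c)\ge0$ for all large $c$. If $\kappa$ had a negative value, there would be a largest $c$ with $\kappa(c)<0$. Then $\kappa(a+c)\ge0$, and Part 1 would give $\kappa(c)\ge0$, a contradiction.

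\emph{The support is a progression.} By Part 1, if $a$ and $a+c$ are in the support of $\kappa$, then so is $c$. Let $d$ be the least element of the support. Subtracting $d$ repeatedly shows that the support is $\{d,2d,\dots\}$, finite or infinite.

\emph{The kernel decreases strictly on its support.} Let $\kappa(a)>0$, and let $\ell$ be the largest integer with $\kappa(\ell)\ge\kappa(a)$. Suppose that $\ell>a$, and put $c=\ell-a$. Part 1 gives $\kappa(c)\ge\kappa(a)$, and the choice of $\ell$ gives $\kappa(a+2c)<\kappa(a)$. Thus
\[
\kappa(a)+\kappa(a+2c)<2\kappa(a)\le2\min\{\kappa(c),\kappa(a+c)\},
\]
which contradicts Part 3. Hence $\ell=a$.

\emph{Convexity.} Part 3 with $a=kd$ and $c=d$ now reads
\[
\kappa(kd)+\kappa((k+2)d)\ge2\kappa((k+1)d).
\]
Finally, if $\epsilon<1$, then Part 2 gives $d=1$.
\qed
\end{proof}

\begin{remark}
For $\epsilon=0$ and a constant baseline, every kernel is indexable by the restart theorem of \cite{AM22}. Theorem~\ref{thm:converse} shows that this does not survive a known trend. Among kernels that show fatigue, exactly the convex ones remain indexable.
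\end{remark}

\section{Variants: Hidden States and Learning}
\label{sec:variants}

\subsection{Dual speed arms with many hidden states}
\label{sec:dual}

Consider a hidden Markov chain on any state space, with initial law $\mu$ and like probability $r(\cdot)$. When idle, it moves by a transition kernel $P$. When played, it moves by $P$ with probability $\epsilon<1$, and is otherwise redrawn from a law $\nu$. With two states and $\nu$ a point mass, these are the dual speed dynamics of \cite[Section 5]{MGM}. Define the \emph{recovery curve} $h(k)=\nu P^{k-1}r$. If $h$ is concave or convex, then it is monotone because it is bounded, and it has a limit $h_\infty$.

\begin{corollary}
\label{cor:dual}
Suppose that the likes are not observed. If $h$ is concave, then the dual speed arm is indexable for all $\mu$, $\epsilon$ and $\beta$. If $h$ is convex, it is indexable for all $\epsilon$ and $\beta$ provided that $\mu P^tr=h_\infty$ for all $t$.
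\end{corollary}
\begin{proof}
Condition on the most recent play that caused a redraw. A play in step $t$ that follows $n$ earlier plays has expected reward
\[
\epsilon^n\mu P^tr+\sum_{j=1}^n(1-\epsilon)\epsilon^{j-1}h(g_j).
\]
This is \eqref{eq:kernel}--\eqref{eq:eps} with an empty past, $\kappa=(1-\epsilon)(h_\infty-h)$, and $B_{n+1}(t)=\epsilon^n\mu P^tr+(1-\epsilon^n)h_\infty$. Now apply Lemma~\ref{lem:kernel} and Theorem~\ref{thm:index}.
\qed
\end{proof}

For example, $h$ is concave if a redraw leads to one of several fatigue states, each of which moves at its own rate to an absorbing state of highest interest. When $\epsilon>0$, observed likes carry information that depends on the timing of the plays. Section~\ref{sec:model} excludes this, and the exclusion cannot be dropped.

\begin{proposition}
For every $\epsilon\in(0,1)$ and all $\beta$ close enough to $1$, there is a three-state dual speed arm with $h\equiv0$ that is not indexable when the likes are observed.
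\end{proposition}
\begin{proof}
States $0$ and $1$ are absorbing under $P$, with $r(0)=0$ and $r(1)=1$. State $2$ moves to $1$ with probability $q$, and to $0$ otherwise. Let $\nu=\delta_0$ and $\mu=\delta_2$.

After step $0$ the belief is the probability $y$ of state $1$. Idling leaves $y$ unchanged. A play changes it to $\epsilon$ after a like, and to $0$ otherwise. For $0<\lambda<\epsilon$, the optimal value of $J_\lambda$ from belief $y$ therefore solves $V(y)=\max\{\beta V(y),\ y-\lambda+\beta yV(\epsilon)\}$, with $V(0)=0$. The solution is
\[
V(y)=[yM(\lambda)-\lambda]^+,\qquad M(\lambda)=\frac{1-\beta\lambda}{1-\beta\epsilon}\ge1.
\]
In the initial state, $D(\lambda)=r(2)-\lambda+\beta V(\epsilon q)-\beta V(q)$. Choose
\[
\lambda_0=\frac{\epsilon}{2},\qquad q=\frac{\sqrt\epsilon}{2M(\lambda_0)},\qquad r(2)=(1-\beta)\lambda_0+\frac{\beta\sqrt\epsilon}{2}.
\]
Then $\epsilon qM(\lambda_0)<\lambda_0<qM(\lambda_0)$. So near $\lambda_0$ we have $D(\lambda)=r(2)-(1-\beta)\lambda-\beta qM(\lambda)$. This vanishes at $\lambda_0$, and its slope is at least $\beta^2\sqrt\epsilon/2-(1-\beta)$. The slope is positive for $\beta$ near $1$, and then the initial state leaves $\mathcal P(\lambda)$ as $\lambda$ passes $\lambda_0$.
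\qed
\end{proof}

\subsection{Learning from ratings}

In \cite{MGM} the unknown parameters are sampled from the posterior, and the index is computed as if the sample were correct. With real valued ratings, the uncertainty about the user's taste can be built into the index itself. Suppose that the $n$th play, made in step $t$, earns and reveals the rating
\[
\theta_n+b(t,Z_1,\dots,Z_t)-\sum_j\kappa_j(g_j)+\xi_n .
\]
The bounded function $b$, the kernels and the past are known. The hidden taste $(\theta_n)$ is bounded and has an arbitrary prior. For instance, it may be an unknown constant, or a hidden Markov chain that moves once per play. The noise terms $\xi_n$ have mean zero and are independent of each other and of everything else.

\begin{corollary}
If every $\kappa_j$ is convex, then this Bayesian arm is indexable for every prior, every context process and every $\beta$.
\end{corollary}
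\begin{proof}
The two middle terms of the rating are known when the play is made. So seeing the rating is equivalent to seeing $Y_n=\theta_n+\xi_n$, which does not depend on the timing of the plays. The noise adds nothing to the expected reward. We thus have a kernel arm with $B_n(t)=\theta_n+b(t,Z_1,\dots,Z_t)$, and Lemma~\ref{lem:kernel}(1) and Theorem~\ref{thm:index} apply.
\qed
\end{proof}

With zero kernels and $b=0$ this is a rested bandit, as in \cite{Gittins}.

\section{Conclusion}

We showed that normal and viral arms remain Whittle indexable when they remember every play and respond to an observed context, and that normal arms remain so while learning from ratings. We extended the closed form indices of \cite{MGM} to long memory. We also showed that, under arbitrary trends, fatigue must decay convexly for the index to exist. Two questions remain open. One is the exact condition for kernels $\kappa\le0$ when $\epsilon<1$. The other is whether a type A arm with a general kernel has an explicit index after an unevenly spaced past.

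\begin{thebibliography}{99}

\bibitem{AM22} N.~Akbarzadeh and A.~Mahajan. Conditions for indexability of restless bandits and an $\mathcal O(K^3)$ algorithm to compute Whittle index. \emph{Advances in Applied Probability}, 54(4), 2022.

\bibitem{AM24} N.~Akbarzadeh and A.~Mahajan. Two families of indexable partially observable restless bandits and Whittle index computation. \emph{Performance Evaluation}, 163:102394, 2024.

\bibitem{AGH} E.~Altman, B.~Gaujal, and A.~Hordijk. Multimodularity, convexity, and optimization properties. \emph{Mathematics of Operations Research}, 25(2):324--347, 2000.

\bibitem{DS} C.~R. Dance and T.~Silander. Optimal policies for observing time series and related restless bandit problems. \emph{Journal of Machine Learning Research}, 20:1--93, 2019.

\bibitem{Gittins} J.~C. Gittins. Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society B}, 41(2):148--177, 1979.

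\bibitem{Hajek} B.~Hajek. Extremal splittings of point processes. \emph{Mathematics of Operations Research}, 10(4):543--556, 1985.

\bibitem{Hubbard} J.~Hubbard. Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. \emph{Physical Review B}, 17:494--505, 1978.

\bibitem{KI} R.~Kleinberg and N.~Immorlica. Recharging bandits. In \emph{Proc. IEEE FOCS}, pages 309--319, 2018.

\bibitem{Leqi} L.~Leqi, F.~K{\i}l{\i}n\c{c}-Karzan, Z.~C. Lipton, and A.~L. Montgomery. Rebounding bandits for modeling satiation effects. In \emph{Proc. NeurIPS}, 2021.

\bibitem{LWZ} K.~Liu, R.~Weber, and Q.~Zhao. Indexability and Whittle index for restless bandit problems involving reset processes. In \emph{Proc. IEEE CDC}, 2011.

\bibitem{LiuZhao} K.~Liu and Q.~Zhao. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. \emph{IEEE Transactions on Information Theory}, 56(11), 2010.

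\bibitem{Mandelbaum} A.~Mandelbaum. Discrete multi-armed bandits and multi-parameter processes. \emph{Probability Theory and Related Fields}, 71:129--147, 1986.

\bibitem{MGM} R.~Meshram, A.~Gopalan, and D.~Manjunath. A hidden Markov restless multi-armed bandit model for playout recommendation systems. arXiv:1704.02894, 2017.

\bibitem{MKK} R.~Meshram, A.~Krishna, and K.~R. Kaza. Whittle index policy for three state collapsing bandits. arXiv:2610.36733, 2026.

\bibitem{MMG} R.~Meshram, D.~Manjunath, and A.~Gopalan. On the Whittle index for restless multi-armed hidden Markov bandits. arXiv:1603.04739, 2016.

\bibitem{NM20} J.~Ni\~no-Mora. A verification theorem for threshold-indexability of real-state discounted restless bandits. \emph{Mathematics of Operations Research}, 45(2):465--496, 2020.

\bibitem{NM26} J.~Ni\~no-Mora. Restless bandits with imperfect binary feedback: PCL-indexability analysis and computation. arXiv:2606.11192, 2026.

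\bibitem{Schrijver} A.~Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{Journal of Combinatorial Theory B}, 80(2):346--355, 2000.

\bibitem{Topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26(2):305--321, 1978.

\bibitem{Whittle} P.~Whittle. Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability}, 25(A):287--298, 1988.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:policies}}
\label{app:policies}

Let $\mathcal F_{t,n}=\sigma(Z_1,\dots,Z_t,Y_1,\dots,Y_n)$.

\emph{Type B.} There is no feedback, so a random schedule is a policy exactly when $\{t\in S\}\in\mathcal F_{t,0}$ for all $t$. Unions and intersections preserve this property.

\emph{Type A.} We claim that a random schedule is a policy exactly when
\begin{equation}
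\{C_S(t)\le n\}\in\mathcal F_{t,n}\qquad\text{for all }t,n\ge0.
\label{eq:adapted}
\end{equation}
Let $S$ be a policy, and fix a binary word $a_0\cdots a_t$ with at most $n$ ones. The first $t+1$ actions form this word if and only if, for each $s\le t$, the decision rule returns $a_s$ when given the earlier actions $a_0\cdots a_{s-1}$. Each of these rules reads only signals among $Z_1,\dots,Z_t,Y_1,\dots,Y_n$. A union over all such words gives \eqref{eq:adapted}.

Conversely, assume \eqref{eq:adapted}. Consider the rule that, in step $t$ and after $n$ plays, plays if and only if $C_S(t)>n$. It uses only signals that have been seen. By induction on $t$ it generates $S$. This proves the claim.

The events $\{C_{S\vee S'}(t)\le n\}$ and $\{C_{S\wedge S'}(t)\le n\}$ are the intersection and the union of $\{C_S(t)\le n\}$ and $\{C_{S'}(t)\le n\}$. So both operations preserve \eqref{eq:adapted}.
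\qed

\subsection{Proof of Lemma~\ref{lem:kernel}}
\label{app:kernel}

Fix $\omega$. For a convex kernel $\chi$ and $s<s'<t'<t$, we have
\begin{equation}
\beta^{t'}\bigl[\chi(t'-s')-\chi(t'-s)\bigr]\ge\beta^{t}\bigl[\chi(t-s')-\chi(t-s)\bigr].
\label{eq:monge}
\end{equation}
Indeed, the bracket on the right is nonnegative and nonincreasing in $t$. The inequality also holds for $s=-\infty$ and for $t=\infty$.

\emph{Part 1.} Number the past plays $t_0>t_{-1}>\cdots$, using $-\infty$ for missing ones. Put $G_j(s,t)=-\beta^t\kappa_j(t-s)$, and read every term with $t=\infty$ as $0$. Then
\[
F(S)=\sum_{n\ge1}\beta^{t_n}B_n(t_n)+\sum_{n,j\ge1}G_j(t_{n-j},t_n),
\]
and the series converge absolutely. The operations $\vee$ and $\wedge$ replace each pair $t_n,t_n'$ by its minimum and maximum. So the first series contributes equally to the two sides of \eqref{eq:super}.

Fix a term of the second series, and let $(s,t)$ and $(s',t')$ be its arguments under $S$ and $S'$. If these pairs are ordered componentwise, the term again contributes equally. Otherwise we may assume $s<s'$ and $t'<t$. Then $t'$ is finite, so $s'<t'$. The required inequality is
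\[
G_j(s,t')+G_j(s',t)\ge G_j(s,t)+G_j(s',t'),
\]
which is \eqref{eq:monge} with $\chi=\kappa_j$.

\emph{Part 2.} Put $\chi=-\kappa\ge0$. The baseline contributes equally to the two sides of \eqref{eq:super}. If $\epsilon=1$, the rest of $F$ is a nonnegative combination of the indicators of $\{s,t\}\subseteq H\cup S$. Each of these satisfies \eqref{eq:super}.

Now let $\epsilon<1$ and let $\chi$ be convex. For $Q\subseteq\mathbb Z$, let $\Phi(Q)$ be the sum of $\beta^t\chi(t-s)$ over consecutive elements $s<t$ of $Q$ with $t\ge0$. Let the random set $T$ contain each integer independently with probability $1-\epsilon$. A play and its $j$th predecessor in $H\cup S$ are consecutive elements of $(H\cup S)\cap T$ with probability $(1-\epsilon)^2\epsilon^{j-1}$. So the rest of $F$ equals
\[
(1-\epsilon)^{-2}\,\E_T\,\Phi\bigl((H\cup S)\cap T\bigr).
\]
Adding a point $u\ge0$ to a set in which its nearest neighbours are $s<u<t$, possibly infinite, raises $\Phi$ by
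\[
\beta^u\chi(u-s)+\beta^t\bigl[\chi(t-u)-\chi(t-s)\bigr].
\]
By \eqref{eq:monge} for the points $s<s'<u<t$, this gain does not fall when $s$ moves closer to $u$. By \eqref{eq:monge} for the points $s<u<t'<t$, it does not fall when $t$ moves closer to $u$. Thus the gain in $F$ from adding a play is nondecreasing in the set of other plays. Adding the elements of $S\setminus S'$ one at a time, to $S\cap S'$ and to $S'$, gives \eqref{eq:super} for finite schedules. The general case follows by truncation, since the rewards are bounded.
\qed

\subsection{Proof of Lemma~\ref{lem:compare}}
\label{app:compare}

Write $J=J_\lambda$ and $J'=J+\Psi$. Take policies $S\ni0$ and $S'\not\ni0$. By Lemma~\ref{lem:policies}, $S\vee S'$ is a policy that contains $0$, and $S\wedge S'$ is a policy that omits $0$. By \eqref{eq:Jsuper},
\begin{align*}
J(S)+J'(S')&\le J(S\vee S')+J(S\wedge S')+\Psi(S')\\
&\le J'(S\vee S')+J(S\wedge S')-c.
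\end{align*}
Taking suprema gives
\[
\sup_{S\ni0}J(S)+\sup_{S\not\ni0}J'(S)\le\sup_{S\ni0}J'(S)+\sup_{S\not\ni0}J(S)-c,
\]
which rearranges to the claim.
\qed

\subsection{Proof of Lemma~\ref{lem:reversal}}
\label{app:reversal}

Extend $b$ by $b(t)=-\Gamma$ for $t\notin U$, where $\Gamma>(2|U|+1)\|\kappa\|+|\lambda_1|+|\lambda_2|$. Let $\lambda\in\{\lambda_1,\lambda_2\}$. The finite ages at a play are distinct, so the memory term of any play is at most $\|\kappa\|$ in absolute value.

Suppose that a schedule has plays outside $U$, the first of them in step $s$, and delete all of these plays. Dropping their own terms raises $J_\lambda$ by at least $\beta^s(\Gamma-\|\kappa\|-|\lambda|)$. Among the remaining plays only those after $s$ are affected, and together they lose at most $2|U|\,\|\kappa\|\beta^s$. So the deletion raises $J_\lambda$, and it keeps the first action.

Hence, for every $\beta$, both suprema in $D(\lambda)$ are maxima over subsets of $U$. For each such subset, $J_\lambda(S)\to f(S)-\lambda|S|$ as $\beta\to1$. Thus $D(\lambda_1)<0<D(\lambda_2)$ for $\beta$ near $1$, and the arm is not indexable.
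\qed

\subsection{Proof of Lemma~\ref{lem:tests}}
\label{app:tests}

\emph{A test with three steps.} Take steps $0=s_0<s_1<s_2$, and any loss function $\tilde L$ on their subsets with $\tilde L(\emptyset)=0$. Put $I(S)=\tilde L(S)-\sum_{t\in S}\tilde L(\{t\})$. Write $I_{01}$ for $I(\{s_0,s_1\})$, and so on. We claim that $\tilde L$ admits a reversal if
\begin{equation}
I_{01}>0,\qquad I_{12}<\min\{I_{01},I_{02}\},\qquad I_{012}-I_{12}>\max\{0,I_{12}\}.
\label{eq:three}
\end{equation}

Write $b_i=b(s_i)-\tilde L(\{s_i\})$, so that $f(S)=\sum_{s_i\in S}b_i-I(S)$. Let $b_1$ range over $(I_{12},I_{01})$ and $b_2$ over $(I_{12},I_{02})$. Then $v=b_1+b_2-I_{12}$ ranges over $(I_{12},\,I_{01}+I_{02}-I_{12})$. The right endpoint exceeds $I_{01}$, which exceeds $\max\{0,I_{12}\}$. So we can choose $b_1$ and $b_2$ such that
\[
\max\{0,I_{12}\}<v<I_{012}-I_{12}.
\]
Put $b_0=v$. Then $f(\{s_0\})=f(\{s_1,s_2\})=v$. The other six values of $f$ are
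\[
0,\quad b_1,\quad b_2,\quad v+b_1-I_{01},\quad v+b_2-I_{02},\quad 2v+I_{12}-I_{012},
\]
and each is less than $v$. So $\{s_1,s_2\}$ is the unique maximiser for small negative $\lambda$, and $\{s_0\}$ is the unique maximiser for small positive $\lambda$. This proves the claim.

\emph{Part 1.} Use the steps $0,a,a+c$ and $\tilde L=L$. Then
\[
I_{01}=\kappa(a),\quad I_{02}=\kappa(a+c),\quad I_{12}=\kappa(c),\quad I_{012}-I_{12}=\kappa(a)+\epsilon\kappa(a+c).
\]
The last quantity is positive by hypothesis. Suppose that $\kappa(c)<\min\{\kappa(a),\kappa(a+c)\}$. If $\kappa(c)\ge0$, then $\kappa(a+c)>0$, so the last quantity is at least $\kappa(a)>\kappa(c)$. Thus \eqref{eq:three} holds for either sign of $\kappa(c)$, a contradiction.

\emph{Part 2.} Suppose that $d\ge2$, and take $U=\{0,d,d+1,2d\}$. Make $b(2d)$ so large that every maximiser contains $2d$ when $|\lambda|\le1$. The other three steps then face the loss $\tilde L(S)=L(S\cup\{2d\})$. With $k_1=\kappa(d)$ and $k_2=\kappa(2d)$, its values are as follows.
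\begin{itemize}
\item On $\{0\}$, $\{d\}$ and $\{d+1\}$ they are $k_2$, $k_1$ and $0$.
\item On $\{0,d\}$, $\{0,d+1\}$ and $\{d,d+1\}$ they are $2k_1+\epsilon k_2$, $\epsilon k_2$ and $\epsilon k_1$.
\item On $\{0,d,d+1\}$ the value is $(1+\epsilon)k_1+\epsilon^2k_2$.
\end{itemize}
Therefore
\begin{align*}
I_{01}&=k_1-(1-\epsilon)k_2,& I_{02}&=-(1-\epsilon)k_2,\\
I_{12}&=-(1-\epsilon)k_1,& I_{012}-I_{12}&=k_1-(1-\epsilon^2)k_2.
\end{align*}
Since $k_1>k_2\ge0$ and $\epsilon<1$, \eqref{eq:three} holds, a contradiction.

\emph{Part 3.} Put $x=\kappa(a+2c)$, $y=\kappa(a)$ and $m=\min\{\kappa(c),\kappa(a+c)\}$. Thus $0\le x\le y$. Suppose that $x+y<2m$. We first create a tie between two pairs of steps, and then attach a fifth step to one of the pairs.

Let $S_{\rm out}=\{0,a+2c\}$ and $S_{\rm in}=\{c,a+c\}$. Choose $v$ with $y<v<2m-x$. Set $b=(v+x)/2$ on $S_{\rm out}$ and $b=(v+y)/2$ on $S_{\rm in}$. Then $f(S_{\rm out})=f(S_{\rm in})=v$. As $\kappa\ge0$, the loss $L(S)$ is at least the sum of $\kappa$ over the gaps between consecutive elements of $S$. This bounds $f$ on the other subsets of the four steps.
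\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Subset & Upper bound on $f$\\
\hline
at most one step & $(v+y)/2$\\
one outer and one inner step & $v+(x+y)/2-m$\\
one outer and both inner steps & $v+(v+x)/2-m$\\
both outer steps and one inner step & $v+x+(v+y)/2-2m$\\
all four steps & $2v+x-2m$\\
\hline
\end{tabular}
\end{center}
Each bound is less than $v$. Choose $\gamma>0$ such that all of them are at most $v-\gamma$.

Now consider a later step $z=a+2c+u$, with $u\ge1$. Adding it to $S_{\rm out}$ or to $S_{\rm in}$ raises the loss by
\[
\phi_{\rm out}=\kappa(u)+\epsilon\kappa(u+a+2c)\quad\text{or}\quad
\phi_{\rm in}=\kappa(u+c)+\epsilon\kappa(u+a+c).
\]
We claim that $\phi_{\rm in}<\min\{\phi_{\rm out},\gamma/8\}$ for some $u$. If the support of $\kappa$ is finite, take $u$ to be its largest element; the support is nonempty because $m>0$. Then $\phi_{\rm in}=0<\phi_{\rm out}$.

Let the support be infinite, and suppose that the claim fails. Since $\phi_{\rm in}\to0$, we have $\phi_{\rm out}\le\phi_{\rm in}$ for all large $u$. That is,
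\[
\kappa(u)-\kappa(u+c)\le\epsilon\bigl[\kappa(u+a+c)-\kappa(u+a+2c)\bigr].
\]
Let $A(u)=\kappa(u)+\dots+\kappa(u+c-1)\ge0$. Summing the last inequality from $u$ onwards gives $A(u)\le\epsilon A(u+a+c)\le A(u+a+c)$ for all large $u$. Since $A(u)\to0$, it follows that $A(u)=0$ for all large $u$. This contradicts the infinite support, and the claim follows.

Fix such a $u$. Choose $b(z)$ strictly between $\phi_{\rm in}$ and $\min\{\phi_{\rm out},\gamma/8\}$, and put $\delta=b(z)-\phi_{\rm in}\in(0,\gamma/8)$. Raise $b(0)$ by $\delta/2$. For $\lambda\in\{0,\delta\}$, the values of $f(S)-\lambda|S|$ are as follows.
\begin{itemize}
\item For $S_{\rm out}$ the value is $v+\delta/2-2\lambda$, and for $S_{\rm out}\cup\{z\}$ it is strictly smaller.
\item For $S_{\rm in}$ it is $v-2\lambda$, and for $S_{\rm in}\cup\{z\}$ it is $v+\delta-3\lambda$.
\item For every other subset it is at most $v-\gamma+\gamma/8+\delta/2<v-2\delta$.
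\end{itemize}
So $S_{\rm in}\cup\{z\}$ is the unique maximiser at $\lambda=0$, and $S_{\rm out}$ is the unique maximiser at $\lambda=\delta$. This is a reversal, a contradiction.
\qed

\end{document}
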